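\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\E{\mathrm{E}}
\def\T{\top}
\def\RR{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}
\def\val{\mathsf{v}}
\def\hat{\widehat}
\def\tilde{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}

\title{\bf Transfer Learning for Ridge-Regularized Robust Regression with Correlated and Heavy-Tailed Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

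\begin{document}
\maketitle

\begin{abstract}
The Trans-RR estimator of Lyu, Guo and Liu corrects a robust ridge fit from a source study by a second such fit on a target study. They found its limiting error, with dimension proportional to the sample sizes, for uncorrelated light-tailed predictors and diffuse coefficients. We remove these three restrictions simultaneously. The predictors may be any well-conditioned linear mixture of independent factors, and the factors may be sparse, differently distributed, or of infinite variance. The mixture may differ between the studies, and the coefficients need only be bounded in norm. We prove that the estimator is asymptotically equivalent, in Wasserstein distance, to the minimizer of a decoupled problem. There the data are replaced by independent random convex functions of one variable, whose laws solve a fixed-point equation. This gives a deterministic equivalent for the error of the whole two-stage procedure. Our joint condition on the tails of factors and errors is sharp for power laws.
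\end{abstract}

\section{Introduction}

Data on a population of interest are often scarce, while a related population has been sampled more heavily. Transfer learning uses the second sample, the source, to estimate a parameter of the first, the target. For sparse regression the gain appears in the rate of convergence \citep{bastani,li}. When the number of predictors is comparable to the sample sizes and the coefficients are not sparse, the gain is a constant factor, and only an exact formula for the error can reveal it.

\citet{lyu} obtained such a formula for their two-stage robust ridge estimator, Trans-RR. Their Theorem 1 states that, given the source fit, the error converges to a root of two scalar equations. Following \citet{elk18}, they assume that the predictors have identity covariance, that up to a scale factor their coordinates are independent and concentrated with moments of all orders, and that every coefficient is $O(n^{-e})$ for some $e>1/3$. They list general covariance as an open problem.

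In the single-study setting these restrictions have been relaxed separately. The scalar equations go back to \citet{elk13}; see also \citet{dm} and \citet{tah}. \citet{hs} proved their universality for independent entries with slightly more than six moments. Correlated Gaussian predictors were treated by \citet{loureiro} and \citet{cmw}, and Gaussian scale mixtures by \citet{ado}. For correlated non-Gaussian predictors, the closest results we know are those of \citet{yaakoubi} and \citet{zhang}. The latter assume a Poincar\'e inequality, which forces exponential tails, and compare the estimator with a surrogate driven by one Gaussian vector. In all these works a single entry of the design has a vanishing effect on the fit. This fails for sparse or heavy-tailed entries. For i.i.d.\ symmetric stable entries and a separable penalty, \citet{ttk} used the nonrigorous replica method to predict that the scalar unknowns must be replaced by the law of a random convex function. We know of no exact result for a robust loss when such entries are mixed into correlated predictors.

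This paper supplies one. First, we describe the law of the target-stage estimator for any well-conditioned mixture of independent factors, with no moment assumption on the factors and no condition on individual coefficients. Our hypotheses are implied by those of \citet{lyu}. Second, we remove the conditioning on the source fit, allowing the two studies to have different mixtures. Third, we show that in this generality the covariance does not determine the error, and that the error can diverge when our tail condition fails.

The proof replaces the parameter by $k$ copies and lets each entry of the design act on a randomly chosen copy. We show that the optimal value hardly depends on $k$, and we solve the problem exactly as $k\to\infty$. Several ideas are borrowed. The link between graph covers and cavity equations is developed in \citet{vontobel}; see \citet{mm} for the equations themselves. Interpolation between a system and its two halves is due to \citet{gt}, and was adapted to sparse graphs in, among others, \citet{bgt}. Small random perturbations are a standard way to remove correlations \citep{montanari}, and the finiteness of clusters of large entries was used by \citet{bcc}. Our result can be read as a nonlinear counterpart of freeness over the diagonal \citep{au}.

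Section~\ref{sec:method} defines the estimator and the decoupled model. Section~\ref{sec:theory} gives the assumptions and results, and Section~\ref{sec:examples} gives two examples. The theorems are proved in the Supplementary Material.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $\Gamma^{-\T}$ for the transposed inverse of $\Gamma$. A function $f$ is $\tau_0$-strongly convex if $f-\tau_0\|\cdot\|^2/2$ is convex.

\section{Methodology}\label{sec:method}

\subsection{Problem setup}

The target sample satisfies
\[
y_i=x_i^\T\beta_0+\epsilon_i,\qquad x_i=\lambda_i\Gamma\cX_i,\qquad i=1,\dots,n.
\]
Here $\lambda_i$ is a scalar, $\Gamma$ is a deterministic $p\times p$ matrix, and $\cX_i=(\cX_{i1},\dots,\cX_{ip})^\T$ is a vector of independent factors. For $w\in\RR^p$, let
\begin{equation}\label{eq:est}
\hat\beta(w)=\argmin_{\beta\in\RR^p}\Big\{\frac1n\sum_{i=1}^n\rho(y_i-x_i^\T\beta)+\frac\tau2\|\beta-w\|^2\Big\},
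\end{equation}
where $\tau>0$ is fixed. The source sample follows a model of the same form, with size $n_1$, coefficient vector $w_0$ and mixing matrix $\Gamma_1$. Let $\hat w$ be the estimator \eqref{eq:est} computed from the source sample with center $0$, loss $\tilde\rho$ and penalty $\tau_1>0$. The Trans-RR estimator is $\hat\beta(\hat w)$, and the single-task estimator is $\hat\beta(0)$.

Put $A_{ij}=\cX_{ij}/\sqrt n$ and $u=\sqrt n\,\Gamma^\T(\beta_0-\beta)$. Then \eqref{eq:est} amounts to minimizing
\begin{equation}\label{eq:u}
f(u)+\sum_{i=1}^n\rho\Big(\epsilon_i+\lambda_i\sum_{j=1}^pA_{ij}u_j\Big),\qquad
f(u)=\frac\tau2\big\|\Gamma^{-\T}u-\sqrt n(\beta_0-w)\big\|^2 .
\end{equation}
The function $f$ is $\tau_0$-strongly convex for any $\tau_0\le\tau/\|\Gamma\|^2$, and we fix such a $\tau_0>0$. In general $f$ is not separable, so leaving out one predictor does not give a closed equation.

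\subsection{The decoupled model}

We replace the sum over observations in \eqref{eq:u} by a sum of independent functions of single coordinates. Functions of one variable are normalized, by subtracting a constant, to vanish at zero. They carry the topology of locally uniform convergence. Let $\mu_1,\dots,\mu_p$ be laws of $\tau_0$-strongly convex functions from $\RR$ to $\RR$.

\medskip\noindent\underline{Step 1}. Choose $i$ uniformly and draw $(\epsilon,\lambda,A_1,\dots,A_p)$ from the law of $(\epsilon_i,\lambda_i,A_{i1},\dots,A_{ip})$. We call this a generic row. Draw independent $F_l\sim\mu_l$ and set
\begin{equation}\label{eq:G}
G_j(s)=\min_{u:\,u_j=s}\Big\{\rho\Big(\epsilon+\lambda\sum_{l=1}^pA_lu_l\Big)+\sum_{l\ne j}F_l(u_l)\Big\}.
\end{equation}

\noindent\underline{Step 2}. Independently for each $j$, let $S_j$ be the sum of a Poisson$(n)$ number of independent copies of $G_j$. Set
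\begin{equation}\label{eq:F}
\tilde\cL(u)=f(u)+\sum_{j=1}^pS_j(u_j),\qquad F_j^+(s)=\min_{u:\,u_j=s}\tilde\cL(u).
\end{equation}

\noindent\underline{Step 3}. Require that
\begin{equation}\label{eq:fp}
F_j^+\sim\mu_j,\qquad j=1,\dots,p.
\end{equation}

Given a solution of \eqref{eq:fp}, let $\tilde u=\argmin\tilde\cL$. The \emph{decoupled estimator} is
\[
\tilde\beta(w)=\beta_0-\Gamma^{-\T}\tilde u/\sqrt n .
\]
Informally, $F_l(s)$ is the cost of holding coordinate $l$ at $s$. The function $G_j$ is the cost that one observation imposes on coordinate $j$ once the other coordinates have adjusted. The mixing matrix and the coefficients enter only through $f$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Technical assumptions}

All laws may depend on $n$, but the loss functions do not.

\begin{assumption}\label{ass:A}\
\begin{itemize}
\item \textbf{A1:} $p/n\to\kappa\in(0,\infty)$, and $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and $\|\beta_0\|$ are bounded.
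\item \textbf{A2:} $\rho$ is convex and differentiable, $\rho\ge\rho(0)=0$, and $\psi=\rho'$ satisfies $|\psi|\le L$.
\item \textbf{A3:} The $A_{ij}$ are independent. There are a constant $C_0$ and a function $\omega(M)\downarrow0$ such that, for all $i,j$ and $M\ge1$,
\[
n\big|\E A_{ij}\one\{|A_{ij}|\le1\}\big|+n\,\E A_{ij}^2\one\{|A_{ij}|\le1\}\le C_0,\qquad n\Pr(|A_{ij}|>M)\le\omega(M).
\]
\item \textbf{A4:} The pairs $(\epsilon_i,\lambda_i)$ are independent of each other and of the $A_{ij}$. The $\lambda_i^2$ are uniformly integrable.
\item \textbf{A5:} With $\zeta_{ij}=\min(|\epsilon_i|,\lambda_i^2A_{ij}^2)$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i,j}\E\,\zeta_{ij}\one\{\zeta_{ij}>K\}=0 .
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:B}
The source sample is independent of the target sample and satisfies Assumption~\ref{ass:A} with its own parameters.
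\end{assumption}

Condition A3 fixes the scale of the factors. It holds whenever the $\cX_{ij}$ have mean zero and bounded variance. This includes sparse factors that are of size $\sqrt n$ with probability of order $1/n$. It also holds for $A_{ij}=n^{-1/\alpha}\xi_{ij}$, where the $\xi_{ij}$ are symmetric, $\Pr(|\xi_{ij}|>t)\le Ct^{-\alpha}$ and $0<\alpha<2$.

Condition A5 excludes only frequent coincidences of a large factor and a large error. If the $\cX_{ij}^2$ are uniformly integrable, it holds for arbitrary errors. Hence Assumptions A and B of \citet{lyu} imply ours, with $\Gamma=\Gamma_1=\mathrm I_p$. If the $\lambda_i$ are bounded and the errors are uniformly integrable, A5 follows from A3. For the heavy-tailed factors above, with bounded $\lambda_i$ and $\Pr(|\epsilon_i|>t)\le Ct^{-\gamma}$, we have $n\Pr(\zeta_{ij}>t)\le Ct^{-\gamma-\alpha/2}$. Then A5 holds when
\begin{equation}\label{eq:threshold}
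\alpha+2\gamma>2 .
\end{equation}
In particular, Cauchy errors are allowed for every $\alpha$.

\subsection{Asymptotic characterization of estimation error}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:A} holds.
\begin{itemize}
\item[(i)] For every $n$ and $w$, equation \eqref{eq:fp} has a solution, and all solutions give the same law for $\tilde\beta(w)$.
\item[(ii)] For every $C_w<\infty$,
\[
\sup_{\|w\|\le C_w}\ \sup_{\phi}\ \E\big|\phi(\hat\beta(w))-\E\phi(\tilde\beta(w))\big|\to0,
\]
where $\phi$ ranges over all $1$-Lipschitz functions on $\RR^p$.
\end{itemize}
In particular, with $r_n(w)=\E\|\tilde\beta(w)-\beta_0\|$, we have $\|\hat\beta(w)-\beta_0\|-r_n(w)\to0$ in $L_1$, uniformly over $\|w\|\le C_w$.
\end{theorem}

By Kantorovich duality, part (ii) gives a coupling with $\E\|\hat\beta(w)-\tilde\beta(w)\|\to0$. The theorem therefore describes the whole estimated vector. It covers, for example, the weighted error $\|\Gamma^\T(\hat\beta(w)-\beta_0)\|$ and the error on any subset of coordinates.

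Under the assumptions of \citet{lyu}, their theorem and ours concern the same random variable, so $r_n(\hat w)$ agrees asymptotically with their scalar root. The following heuristic, which we do not use, explains why. For light-tailed factors and diffuse coefficients, $S_j$ is a sum of many small terms and should be close to $d_1Z_js+d_2s^2/2$, with independent standard normal $Z_j$. Then
\[
\tilde\beta(w)-\beta_0\approx(\tau\mathrm I_p+d_2\Gamma\Gamma^\T)^{-1}\{\tau(w-\beta_0)+d_1\Gamma Z/\sqrt n\},
\]
and only two scalars remain unknown. With sparse or heavy-tailed factors, single terms of $S_j$ stay of order one and retain the shape of $\rho$.

Next we remove the conditioning on the source fit. Let $\tilde w$ be the decoupled estimator of the source study with center $0$. Given $\tilde w$, draw $\tilde\beta(\tilde w)$ from the decoupled model of the target study.

\begin{theorem}\label{thm:two}
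Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for any sequence of $1$-Lipschitz functions $\phi_n$,
\[
\phi_n(\hat\beta(\hat w))-\E\phi_n(\tilde\beta(\tilde w))\to0\quad\text{in probability}.
\]
In particular, $\|\hat\beta(\hat w)-\beta_0\|-\E r_n(\tilde w)\to0$ in probability.
\end{theorem}

Thus the gain of Trans-RR over the single-task estimator is the deterministic number $r_n(0)-\E r_n(\tilde w)$, up to $o_P(1)$. No relation between $\Gamma$ and $\Gamma_1$ is required.

For i.i.d.\ factors with no Gaussian component, a single unknown law suffices.

\begin{corollary}\label{cor:one}
In addition to Assumption~\ref{ass:A}, suppose that the $A_{ij}$ are identically distributed and symmetric, and that
\[
\lim_{h\downarrow0}\limsup_{n\to\infty}n\,\E A_{11}^2\one\{|A_{11}|\le h\}=0 .
\]
Then Theorem~\ref{thm:main} also holds if we take $\mu_1=\dots=\mu_p=\mu$ and replace \eqref{eq:fp} by $F_J^+\sim\mu$, where $J$ is an independent uniform index. In this version $S_1,\dots,S_p$ are i.i.d.
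\end{corollary}

The corollary applies to symmetric stable factors. It shows that the description by one law of a random convex function, proposed by \citet{ttk} for independent predictors, persists under mixing.

\begin{remark}
If a convex $L$-Lipschitz loss is replaced by its Moreau envelope with parameter $\eta$, it decreases by at most $L^2\eta/2$. By strong convexity, $\hat\beta(w)$ moves by at most $L\{\eta/(2\tau)\}^{1/2}$. So Theorem~\ref{thm:main}(ii) also covers the absolute and quantile losses, with the decoupled model computed for a sufficiently slow sequence $\eta_n\to0$.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples $p=n$, $\tau=1$, $\lambda_i=1$, and $\rho$ is the Huber loss with threshold $1$. Each $A_{ij}$ is nonzero with probability $1/n$. Call a nonzero entry isolated if it is the only one in its row and column. There are $e^{-2}n+o_P(n)$ isolated entries. Let $\hat u$ minimize \eqref{eq:u}.

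\begin{example}[The covariance does not determine the error]\label{ex:cov}
Let the nonzero entries be random signs, $\epsilon_i=0$ and $\beta_0-w=e_1$. Let $\Gamma$ be orthogonal, so that $\mathrm{cov}(x_i)=\mathrm I_p$ and $f(u)=\|u-b\|^2/2$ with $b=\sqrt n\,\Gamma^\T e_1$.

If $\Gamma=\mathrm I_p$, the objective at $u=b$ is $O_P(\sqrt n)$. Hence $\|\hat u-b\|^2=o_P(n)$, and the error tends to $1$.

If instead $b=(1,\dots,1)^\T$, then $\hat u_j=1/2$ in each column with an isolated entry. The first-order condition gives $\hat u^\T(b-\hat u)\ge0$, so $\|\hat u\|^2\le\|b\|^2-\|b-\hat u\|^2$. The squared error is therefore at most $1-e^{-2}/4+o_P(1)$. The two models have the same covariance, coefficients, errors and factor distribution.
\end{example}

\begin{example}[Condition \eqref{eq:threshold} is sharp]
Let $\Gamma=\mathrm I_p$ and $w=\beta_0$. Let the nonzero entries $a$ and the errors be symmetric, with $\Pr(|a|>t)=t^{-\alpha}$ and $\Pr(|\epsilon|>t)=t^{-\gamma}$ for $t\ge1$. Conditions A1--A4 hold, and so does A5 under \eqref{eq:threshold}. In a column with an isolated entry $a$ in row $i$, we have $\hat u_j=-a\psi(\epsilon_i+a\hat u_j)$. Thus $|\hat u_j|=|a|$ whenever $|\epsilon_i|\ge1+a^2$. If $\alpha+2\gamma\le2$, then $\E\{a^2(1+a^2)^{-\gamma}\}=\infty$. The law of large numbers then gives $\|\hat\beta(w)-\beta_0\|\to\infty$ in probability, although the source fit is exact.
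\end{example}

\section{Discussion}

The error of Trans-RR has a deterministic equivalent without identity covariance, light tails or diffuse coefficients. The price is that the unknowns are laws of functions and that \eqref{eq:F} is a $p$-dimensional problem. Example~\ref{ex:cov} shows that some dependence on $\Gamma$ beyond the covariance is unavoidable.

Three questions remain. First, our argument gives no useful rate of convergence, and we report no numerical experiments. Second, the bound on $\|\Gamma^{-1}\|$ excludes nearly collinear predictors. Third, we prove existence for \eqref{eq:fp} by a fixed-point theorem, and we do not know whether iterating Steps 1--3 always converges.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

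\section{Lifted problems}

Assumption~\ref{ass:A} is in force throughout. Put $\ell_i(t)=\rho(\epsilon_i+\lambda_it)-\rho(\epsilon_i)$. Given constants $\tau_0,C_f>0$, call $f:\RR^p\to\RR$ \emph{admissible} if it is $\tau_0$-strongly convex, $f(0)=0$, and
\[
|f(u)-f(u')|\le C_f(\sqrt n+\|u\|+\|u'\|)\|u-u'\|.
\]
Up to an additive constant, the penalty in \eqref{eq:u} is admissible, uniformly over $\|w\|\le C_w$.

The \emph{$k$-lift} is defined as follows. Stack $k$ independent copies of the target sample, giving $N=kn$ rows. The unknown is $u=(u^1,\dots,u^k)\in\RR^{kp}$. Its coordinates, called columns, are indexed by $x=(j,c)$ with $j\le p$ and $c\le k$. Each \emph{slot} $(i,j)$, with $i\le N$ and $j\le p$, draws an independent uniform $c_{ij}\in\{1,\dots,k\}$. Set
\[
a_i=\sum_{j=1}^pA_{ij}e_{(j,c_{ij})},\qquad
\cL_k(u)=\sum_{c=1}^kf(u^c)+\sum_{i=1}^N\ell_i(a_i^\T u),\qquad
\val_k=\frac1N\E\min\cL_k .
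\]
The case $k=1$ is the original problem. The sum $\sum_cf(u^c)$ is admissible with $N$ in place of $n$. We write $A$ for the matrix with rows $a_i$, and $\hat u$ for the minimizer of the objective under discussion. Theorem~\ref{thm:main} rests on two propositions.

\begin{proposition}\label{prop:lift}
As $n\to\infty$, $\sup_{l\ge0}|\val_{2^l}-\val_1|\to0$, uniformly over admissible $f$.
\end{proposition}

\begin{proposition}\label{prop:tree}
Fix $n$ and let $f$ be as in \eqref{eq:u}. Equation \eqref{eq:fp} has a solution. For every solution, the block $\hat u^1$ of the minimizer of $\cL_k$ converges in law to $\tilde u$ as $k\to\infty$.
\end{proposition}

Outside Section~\ref{sec:tree}, $n$ is taken sufficiently large, and constants $C$ do not depend on $n$, $k$ or the admissible $f$.

\section{Proof for Theorem~\ref{thm:main}}

\subsection{Preliminaries}

For a matrix $B$ with rows $b_i$ and a set $I$ of rows, let
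\[
[B]_I=\sup_{\|u\|\le1}\sum_{i\in I}|\lambda_ib_i^\T u|.
\]
We omit $I$ when it contains all rows.

\begin{lemma}\label{lem:norm}
Suppose that the $b_i$ are independent of each other and of $(I,\lambda_1,\dots,\lambda_N)$. If $\E\|b_i\|^2\le\vartheta$ and $(\E|b_i^\T u|)^2\le\vartheta\|u\|^2/N$ for all $i$ and $u$, then $\E[B]_I^2\le C\vartheta\,\E\sum_{i\in I}\lambda_i^2$.
\end{lemma}

\begin{proof}
Condition on $I$ and the $\lambda_i$. For $\|u\|\le1$, the mean of the sum is at most $(\vartheta\sum_I\lambda_i^2)^{1/2}$. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt}, the $L_2$ norm of the supremum of the centered sum is at most a constant times that of $\|\sum_I\sigma_i\lambda_ib_i\|$, where the $\sigma_i$ are independent signs. The latter norm is at most $(\vartheta\sum_I\lambda_i^2)^{1/2}$.
\end{proof}

Suppose that $B$ is the lift of independent entries with $(n\E B_{ij})^2+n\E B_{ij}^2\le\vartheta$. Computing the mean and variance gives $\E(b_i^\T u)^2\le C\vartheta\|u\|^2/N$. The lemma then applies with $C\vartheta$ in place of $\vartheta$.

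\subsection{Truncation and smoothing}

Let $\cL_k^M$ be $\cL_k$ with each $A_{ij}$ replaced by $A_{ij}\one\{|A_{ij}|\le M\}$.

\begin{lemma}\label{lem:trunc}
The minimizer of $\cL_k$ satisfies $\E\|\hat u\|^2+\E|\min\cL_k|\le CN$. Moreover,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{k,f}\ N^{-1}\E|\min\cL_k-\min\cL_k^M|=0 .
\]
\end{lemma}

\begin{proof}
\textbf{i. Splitting the matrix.}
Fix $M_0\ge1$ such that $\omega_0=\omega(M_0)$ is a sufficiently small constant, and let $M>M_0$. Let $B$ be a lift of entries distributed as $A_{ij}$ given $|A_{ij}|\le M_0$. Let $H$ be an independent lift of entries distributed as $A_{ij}\one\{|A_{ij}|>M_0\}$. Let $B'$ retain the entries of $B$ in the slots where $H$ is nonzero. Then $A$ can be realized as $B-B'+H$, and truncation at $M$ affects only $H$. By Lemma~\ref{lem:norm}, $\E[B]^2\le CN$ and $\E[B']^2\le CN/n$.

View the nonzero entries of $H$ as edges between rows and columns, and let $d_x$ be the degree of column $x$. For an edge $e=(i,x)$, put $\zeta_e=\min(|\epsilon_i|,\lambda_i^2H_e^2)$. Define
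\[
Q_I=\sum_{e=(i,x):\,i\in I}d_x\zeta_e ,
\]
and write $Q$ when $I$ contains all rows. We have $\min(|\epsilon_i|,|\lambda_iH_eu_x|)\le\zeta_e+\sqrt{\zeta_e}|u_x|$. Hence, by Cauchy--Schwarz, any matrix $H^\bullet$ obtained by erasing entries of $H$ satisfies
\begin{equation}\label{eq:Q}
\sum_{i\in I}\min\{|\epsilon_i|,|\lambda_i(H^\bullet u)_i|\}\le Q_I+\sqrt{Q_I}\,\|u\| .
\end{equation}
Since $\rho$ is $L$-Lipschitz and $0\le\rho(t)\le L|t|$, we also have
\begin{equation}\label{eq:lower}
\ell_i(t+s)\ge-L|\lambda_it|-L\min(|\epsilon_i|,|\lambda_is|).
\end{equation}
Each $d_x$ is a sum of independent indicators with total mean at most $\omega_0$. So $\E d_x^4\le C$, and the conditional mean of $d_x$ given one slot is at most $1+\omega_0$. Consequently
\begin{equation}\label{eq:Qtail}
\E\sum_{e=(i,x)}d_x\zeta_e\one\{\zeta_e>K\}\le CN\Delta_n(K),
\end{equation}
where $\Delta_n(K)$ is the normalized sum in A5. In particular $\E Q\le CN$.

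The objective vanishes at zero. By \eqref{eq:Q}, \eqref{eq:lower} and strong convexity, its minimizer has norm at most
\[
R=C(\sqrt N+[B]+[B']+\sqrt Q),
\]
and $|\min\cL_k|\le CR^2$. Since $\E R^2\le CN$, the first assertion follows. The same $R$ works if $H$ is replaced by $H^\bullet$ or $B'$ is dropped.

\textbf{ii. Bad components are rare.}
Call a connected component of the graph bad if it contains an edge with $|H_e|>M$. Let $I$ and $J$ be the rows and columns in bad components, and let $H^0$ be $H$ with these components erased. We claim that, for every vertex $z$ and every nonnegative function $X$ of $B$, $H^0$ and the $(\epsilon_i,\lambda_i)$,
\begin{equation}\label{eq:peierls}
\E X\one\{z\in I\cup J\}\le C\omega(M)\,\E X .
\end{equation}

We use a Peierls argument. Erasing the bad component of $z$ does not change $X$. Give each possible edge a weight equal to its probability divided by the probability that its slot is empty. Then the left side of \eqref{eq:peierls} is at most $\E X$ times the total weight of the possible bad components of $z$, where weights multiply over edges. An edge has weight at most $2\omega_0/N$, and at most $2\omega(M)/N$ if it is required to exceed $M$.

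There are at most $C_1N$ vertices. By Cayley's formula, at most $(eC_1N)^{s-1}$ trees on $s$ vertices contain $z$. Every bad component has a spanning tree containing an edge that exceeds $M$. The edges outside this tree contribute a factor at most $(1+2\omega_0/N)^{s^2}\le e^{2C_1\omega_0s}$. The total weight is therefore at most
\[
\sum_{s\ge2}(eC_1N)^{s-1}\,s\,\frac{2\omega(M)}N\Big(\frac{2\omega_0}N\Big)^{s-2}e^{2C_1\omega_0s}\le C\omega(M)
\]
when $\omega_0$ is small. This proves \eqref{eq:peierls}.

\textbf{iii. Comparison of the minima.}
Let $\cL^0$ be the objective with matrix $B+H^0$, and let $u^0$ be its minimizer. Let $\cL^\bullet$ be either $\cL_k$ or $\cL_k^M$, with matrix $B-B'+H^\bullet$. The matrices $H^\bullet$ and $H^0$ agree outside $I\times J$, and $H^0$ vanishes on the rows $I$ and on the columns $J$. For $\|u\|\le R$, \eqref{eq:Q} and \eqref{eq:lower} give
\[
\cL^\bullet(u)\ge\cL^0(u)-CR([B']+[B]_I+\sqrt{Q_I}).
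\]
For the other direction, let $u'$ be $u^0$ with its subvector $u^0_J$ set to zero. Then $H^\bullet u'=H^0u^0$, so $\cL^\bullet(u')\le\cL^0(u^0)+CR([B']+\|u^0_J\|)$. Hence
\[
|\min\cL^\bullet-\min\cL^0|\le CR\big([B']+[B]_I+\sqrt{Q_I}+\|u_J^0\|\big).
\]
By \eqref{eq:peierls} and Lemma~\ref{lem:norm}, each of $\E\|u^0_J\|^2$, $\E|J|$ and $\E[B]_I^2$ is at most $C\omega(M)N$. By \eqref{eq:Qtail} and Cauchy--Schwarz,
\[
\E Q_I\le K\,\E\sum_{x\in J}d_x^2+CN\Delta_n(K)\le CN\{K\sqrt{\omega(M)}+\Delta_n(K)\}.
\]
Apply Cauchy--Schwarz once more, and let $n$, $M$ and $K$ tend to infinity in that order.
\end{proof}

From here to the end of Section~\ref{sec:double}, $A_{ij}$, $a_i$ and $A$ refer to the truncated entries. Thus
\begin{equation}\label{eq:mom}
|A_{ij}|\le M,\qquad|\E A_{ij}|+\E A_{ij}^2\le C_M/n .
\end{equation}
Let $\bar\ell_i$ be the Moreau envelope, with parameter $\delta$, of $\ell_i\one\{|\lambda_i|\le M'\}$. It is convex, and $\bar\ell_i'$ is bounded by a constant $L'$ and $L'$-Lipschitz. Let $g,\bar g\in\RR^{kp}$ and $g'\in\RR^N$ have independent logistic coordinates with scale $\delta$ and density $q$. We use this density because, for each $m\ge0$,
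\begin{equation}\label{eq:q}
q^{(m)}(s-t)/q(s)\ \text{ is bounded for $s\in\RR$ and $t$ in a bounded set.}
\end{equation}
Define the regularized objective
\[
\cR_k(u)=\sum_cf(u^c)+(g+\bar g)^\T u+\sum_i\bar\ell_i(g_i'+a_i^\T u).
\]

\begin{lemma}\label{lem:reg}
For every $\varepsilon>0$ there are $M,M',\delta$ such that $\E|\min\cL_k-\min\cR_k|\le\varepsilon N$ for all large $n$, all $k$ and all admissible $f$.
\end{lemma}

\begin{proof}
Choose $M$ by Lemma~\ref{lem:trunc}. After the rows $I'=\{i:|\lambda_i|>M'\}$ are dropped, the minimizer still has norm at most $R$, so the minimum changes by at most $LR[A]_{I'}$. By Lemma~\ref{lem:norm} and A4, the mean of this bound is an arbitrarily small multiple of $N$ for large $M'$. The linear term changes the minimum by at most $R\|g+\bar g\|+\|g+\bar g\|^2/(2\tau_0)$. Smoothing and shifting change the $i$th loss uniformly by at most $\delta(LM')^2/2+LM'|g_i'|$. Now take $\delta$ small.
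\end{proof}

In the next three subsections, constants may depend on $M,M',\delta$.

\subsection{Leave-one-observation-out}

We enlarge the class of regularized problems in two ways. First, the independent indices $c_{ij}$ need not be uniform, provided $\Pr(c_{ij}=c)\le2/k$. Second, each block $u^c$ may be constrained to a \emph{box of level $K$}. This is a deterministic set $\cB=\prod_j\cB_j$ in which each $\cB_j$ is either $[-2K,2K]$ or an arbitrary single point. We call $j$ free in the first case and pinned in the second.

Put $v_i=\bar\ell_i'(g_i'+a_i^\T\hat u)$. The first-order condition says that $-(g+\bar g+A^\T v)$ is a subgradient of the constrained penalty at $\hat u$. Compare two values of $(g,g')$, and write $\Delta$ for differences. Then
\[
\tau_0\|\Delta\hat u\|^2\le-\Delta\hat u^\T(\Delta g+A^\T\Delta v),\qquad
\|\Delta v\|^2/L'\le\Delta v^\T(\Delta g'+A\Delta\hat u).
\]
The matrix cancels when these inequalities are added. Therefore
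\begin{equation}\label{eq:lip}
(g,g')\mapsto(\hat u,v)\ \text{ is $C$-Lipschitz, for every matrix and every box.}
\end{equation}

\begin{lemma}\label{lem:conc}
If $\chi$ is $1$-Lipschitz, then $\Theta=\chi(g,\hat u)$ satisfies $\E(\Theta-\E\Theta)^4\le C$. The constant does not depend on the box.
\end{lemma}

\begin{proof}
Condition on $g$ and on all rows except row $i$, regarding $\bar\ell_i$ and $g_i'$ as part of row $i$. Let $D(\bar g)$ be the value of $\Theta$ when row $i$ is omitted. The function $D$ is $1/\tau_0$-Lipschitz, and the first-order condition gives $\Theta=D(\bar g+v_ia_i)$. Thus, almost surely,
\[
|\Theta-D(\bar g)|\le\int_{-L'}^{L'}|a_i^\T\nabla D(\bar g+ta_i)|\,dt .
\]
Write $x_j=(j,c_{ij})$. For $m=2,4$, a translation of $\bar g$ gives
\[
\E|a_i^\T\nabla D(\bar g+ta_i)|^m=\E\Big\{|a_i^\T\nabla D(\bar g)|^m\prod_j\pi_j\Big\},\qquad
\pi_j=\frac{q(\bar g_{x_j}-tA_{ij})}{q(\bar g_{x_j})}.
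\]
Now fix $\bar g$ too, and put $b=\nabla D(\bar g)$. By \eqref{eq:q}, $\pi_j=1-tA_{ij}(q'/q)(\bar g_{x_j})+O(A_{ij}^2)$. By \eqref{eq:mom}, $\pi_j$ is bounded and has mean $1+O(1/n)$. The weight $\prod_j\pi_j$ therefore defines a product measure on the slots of row $i$, with total mass at most $C$. Under its normalization, the variables $Z_j=A_{ij}b_{x_j}$ are independent and bounded, with
\[
|\E Z_j|\le\frac CN\sum_c|b_{(j,c)}|,\qquad\E Z_j^2\le\frac CN\sum_cb_{(j,c)}^2 .
\]
Their sum has mean $O(N^{-1/2})$, and its second and fourth moments are $O(1/N)$. Hence $\E|\Theta-D(\bar g)|^m\le C/N$ for $m=2,4$, conditionally on the other rows.

The martingale obtained by revealing the rows in turn thus has increments with conditional second and fourth moments at most $C/N$. Rosenthal's martingale inequality bounds the fourth moment of $\E(\Theta\mid\text{rows})-\E\Theta$ by $C$.

Given the rows, $\Theta$ is a Lipschitz function of $(g,\bar g)$. The logistic law is log-concave, so it satisfies a Poincar\'e inequality \citep{bobkov}. This inequality tensorizes and gives dimension-free exponential tails for Lipschitz functions \citep{ledoux}. So $\Theta-\E(\Theta\mid\text{rows})$ also has a bounded fourth moment.
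\end{proof}

\subsection{Leaving out one entry}

We now impose a box of level $K$, and constants may depend on $K$. Fix a row $i$ and a column $x=(j,c)$ with $j$ free. Let $\cR^a$ be the constrained objective in which slot $(i,j)$ places the value $a$ in column $x$, where $|a|\le M$. Let $z^a=(u^a,v^a)$ be its solution, as a function of $(g,g')$.

In the first-order conditions, the entry $a$ acts exactly like adding $av_i$ to $g_x$ and $au_x$ to $g_i'$. Hence
\begin{equation}\label{eq:T}
z^0=z^a\circ T_a,\qquad T_a(g,g')=(g-av_i^0e_x,\ g'-au_x^0e_i).
\end{equation}
The inverse of $T_a$ is $(g,g')\mapsto(g+av_i^ae_x,\,g'+au_x^ae_i)$. By \eqref{eq:lip}, $T_a$ is bi-Lipschitz. It moves only two coordinates, each by at most $C|a|$. By \eqref{eq:q}, the density of $T_a(g,g')$ is at most $C$ times that of $(g,g')$. The chain rule gives $\nabla z^0=(\nabla z^a)\circ T_a+O(|a|)$ almost everywhere.

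For any column $x'$, define the cross derivative
\[
\xi_{ix'}^a=|\partial v_i^a/\partial g_{x'}|+|\partial u_{x'}^a/\partial g_i'| .
\]
The preceding observations and \eqref{eq:lip} give
\begin{equation}\label{eq:cross}
\|z^a-z^0\|\le C|a|,\qquad\sum_{x'}(\xi^a_{ix'})^2\le C,\qquad\E\xi^0_{ix'}\le C\,\E\xi^a_{ix'}+C|a| .
\end{equation}

\begin{lemma}\label{lem:entry}
There is a deterministic function $\Xi_{ij}$, not depending on $c$, that is bounded by $C$ and $C$-Lipschitz, and such that
\[
\E(\min\cR^{A_{ij}}-\min\cR^0)=\frac1n\E\,\Xi_{ij}(g_x,u_x^0,g_i',v_i^0)+O\Big(\frac1n\E\xi^0_{ix}\Big).
\]
\end{lemma}

\begin{proof}
By the envelope theorem, $\frac d{da}\min\cR^a=u_x^av_i^a$. Fix all variables except $(s,t)=(g_x,g_i')$, and write $U(s,t)=u_x^0$ and $V(s,t)=v_i^0$. Subscripts $s,t,u,v$ denote partial derivatives. The Jacobian determinant of $T_a$ is
\[
(1-aV_s)(1-aU_t)-a^2U_sV_t=1-a^2U_sV_t+O(|a|\xi^0_{ix}).
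\]
It is positive, because it is continuous in $a$, never zero, and equal to $1$ at $a=0$. Put
\[
h(s,t,u,v)=uv\,q(s-av)\,q(t-au),\qquad W(s,t,u,v)=\int_0^u\!\!\int_0^vh(s,t,u',v')\,dv'\,du' .
\]
For bounded $(a,u,v)$, \eqref{eq:q} shows that $W$ and each of its partial derivatives, including those in $a$, are $O(q(s)q(t))$. In the integrals below, these functions are evaluated at $(s,t,U,V)$. Changing variables by \eqref{eq:T} gives
\begin{equation}\label{eq:cov}
\E u_x^av_i^a=\iint h\,(1-a^2U_sV_t)\,ds\,dt+O(|a|\,\E\xi^0_{ix}).
\end{equation}

Two integrations by parts remove $U_sV_t$. The composite function $X=W_v(s,t,U,V)$ and its gradient are integrable, and $V$ is Lipschitz. Hence $\iint(X_sV_t-X_tV_s)=0$, as one sees by approximating $X$ with smooth compactly supported functions. Since $X_s=W_{sv}+hU_s+W_{vv}V_s$,
\[
\iint hU_sV_t=-\iint W_{sv}V_t+O(\E\xi^0_{ix}).
\]
Next, the total $t$-derivative of $W_s(s,t,U,V)$ is $W_{st}+W_{su}U_t+W_{sv}V_t$, and it integrates to zero. Thus $\iint hU_sV_t=\iint W_{st}+O(\E\xi^0_{ix})$. Equation \eqref{eq:cov} becomes
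\[
\E u_x^av_i^a=\E\,\Upsilon_a(g_x,u^0_x,g_i',v^0_i)+O(|a|\,\E\xi^0_{ix}),\qquad
\Upsilon_a(s,u,t,v)=\frac{h-a^2W_{st}}{q(s)q(t)} .
\]
The function $\Upsilon_a-uv$ and its gradient in $(s,u,t,v)$ are $O(|a|)$. Set $\Xi_{ij}=n\,\E\int_0^{A_{ij}}\Upsilon_a\,da$, where the expectation is over $A_{ij}$ alone. It is bounded and Lipschitz by \eqref{eq:mom}. Since $A_{ij}$ is independent of $\cR^0$, integrating in $a$ proves the lemma.
\end{proof}

\subsection{Doubling the number of copies}\label{sec:double}

Let $\val_k^\cB=(kn)^{-1}\E\min_{\cB^k}\cR_k$, with uniform $c_{ij}$.

\begin{lemma}\label{lem:double}
For every box $\cB$ of level $K$, $|\val_{2k}^\cB-\val_k^\cB|\le C_K\max(n,k)^{-1/5}$.
\end{lemma}

\begin{proof}
Divide $2k$ copies of the parameter into two halves, and assign $k$ copies of the sample to each half. With probability $1-\theta$, let a slot choose $c_{ij}$ uniformly in the half of its row. Otherwise let it choose uniformly in the other half. Let $\Psi(\theta)$ be the expected constrained minimum. Then $\Psi(0)=2kn\val_k^\cB$ and $\Psi(1/2)=2kn\val_{2k}^\cB$. By symmetry, for every $\theta$,
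\begin{equation}\label{eq:sym}
\text{the law of $(g_{(j,c)},\hat u_{(j,c)})$ does not depend on $c$.}
\end{equation}

The derivative $\Psi'(\theta)$ is the sum over slots of the expected effect of moving that slot from its own half to the other. If $j$ is pinned, all copies share the value of $u_j$, and the effect is zero. Sums over $j$ below are restricted to free indices. Let $\sigma_{ic}=-1$ if $c$ is in the half of row $i$, and $\sigma_{ic}=1$ otherwise. A superscript $ij$ means that slot $(i,j)$ has been emptied. By Lemma~\ref{lem:entry}, $\Psi'(\theta)=\sum_i\{\E Y_i+O(\E Y_i')\}$, where
\[
Y_i=\frac1{kn}\sum_{j,c}\sigma_{ic}\,\Xi_{ij}\big(g_{(j,c)},u^{ij}_{(j,c)},g_i',v_i^{ij}\big),\qquad
Y_i'=\frac1{kn}\sum_{j,c}\xi^{ij}_{i,(j,c)} .
\]
It suffices to bound both expectations by $Ck^{-1/5}$ and by $Cn^{-1/5}$.

\textbf{i. On $Y_i'$.}
The second bound in \eqref{eq:cross}, applied for each $j$, gives $Y_i'\le Ck^{-1/2}$. Alternatively, the third bound replaces $\xi^{ij}$ by the cross derivative of the full problem, at a cost $C\E|A_{ij}|\le Cn^{-1/2}$. Applying the second bound to all columns at once then gives $\E Y_i'\le Cn^{-1/2}$.

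\textbf{ii. On $Y_i$.}
By \eqref{eq:cross}, $\sum_c|u^{ij}_{(j,c)}-\hat u_{(j,c)}|\le C\sqrt k\,|A_{ij}|$. Up to an $L_1$ error $C(kn)^{-1/2}$, $Y_i$ therefore equals $n^{-1}\sum_j\Theta_j(g_i',v_i^{ij})$, where
\[
\Theta_j(t,v)=\frac1k\sum_c\sigma_{ic}\,\Xi_{ij}\big(g_{(j,c)},\hat u_{(j,c)},t,v\big).
\]
Put $\bar\Theta=n^{-1}\sum_j\Theta_j$. These random functions are bounded and Lipschitz in $(t,v)$. At each fixed $(t,v)$ they have mean zero, by \eqref{eq:sym}. Lemma~\ref{lem:conc} then gives
\[
\E\Theta_j(t,v)^2\le C/k,\qquad\E\bar\Theta(t,v)^2\le C/(kn).
\]

Let $\Theta$ be any such function with $\E\Theta(t,v)^2\le C/m$. A grid of mesh $m^{-1/5}$ in $[-m^{1/5},m^{1/5}]\times[-L',L']$ has $O(m^{3/5})$ points. The expected maximum of $|\Theta|$ on it is at most $Cm^{3/10-1/2}$. Also $\Pr(|g_i'|>m^{1/5})\le Cm^{-1/5}$. Thus $\E\sup_{|v|\le L'}|\Theta(g_i',v)|\le Cm^{-1/5}$.

Applied to each $\Theta_j$, this gives $\E|Y_i|\le Ck^{-1/5}$. Alternatively, replace every $v_i^{ij}$ by $v_i$, at a cost $Cn^{-1/2}$, and apply it to $\bar\Theta$. This gives $\E|Y_i|\le Cn^{-1/5}$.
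\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
By Lemma~\ref{lem:reg}, it suffices to treat $\bar\val_k=N^{-1}\E\min\cR_k$. With $Y=\sqrt N+\|g+\bar g\|+[A]$, we have $\E Y^2\le CN$ and
\begin{equation}\label{eq:Rlip}
|\cR_k(u)-\cR_k(u')|\le C(Y+\|u\|+\|u'\|)\|u-u'\| .
\end{equation}
So the unconstrained minimizer satisfies $\|\hat u\|\le CY$. The vector $m=\E\hat u^c$ does not depend on $c$, and $\|m\|^2\le Cn$.

For $K\ge1$, let $\cB$ be the box that pins coordinate $j$ at $m_j$ if $|m_j|>K$ and leaves it free otherwise. At most $Cn/K^2$ indices are pinned. Lemma~\ref{lem:conc} gives $\E(\hat u_{(j,c)}-m_j)^4\le C$. Hence $\E\,\mathrm{dist}(\hat u,\cB^k)^2\le CN/K^2$. By \eqref{eq:Rlip}, $\val_k^\cB\le\bar\val_k+C/K$, where $C$ does not depend on $K$.

If $k$ and $k'$ are powers of two, summing Lemma~\ref{lem:double} gives
\[
\bar\val_{k'}\le\val_{k'}^\cB\le\val_k^\cB+C_Kn^{-1/5}\log n\le\bar\val_k+C/K+C_Kn^{-1/5}\log n .
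\]
Exchange the roles of $k$ and $k'$. Then let $n\to\infty$ and $K\to\infty$.
\end{proof}

\subsection{Infinitely many copies}\label{sec:tree}

We use the following facts from \citet[Section 2]{al}. A random rooted marked graph is unimodular if, for every nonnegative transport that does not refer to the root, the expected mass leaving the root equals the expected mass entering it. Local weak limits of uniformly rooted finite graphs are unimodular. Unimodularity is equivalent to invariance of the law seen from a directed edge under reversal of that edge.

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
\textbf{i. Existence.}
The function $G_j$ in \eqref{eq:G} is convex and $L|\lambda A_j|$-Lipschitz. Consider all $p$-tuples of laws of convex functions vanishing at zero, such that the Lipschitz constant of the $j$th function is stochastically dominated by $L|\lambda A_j|$. This set is convex and weakly compact. Applying \eqref{eq:F} and then \eqref{eq:G} maps it into itself. The map is continuous, because partial minimization with a fixed modulus of strong convexity preserves locally uniform convergence. The Schauder--Tychonoff theorem gives a fixed point, and hence a solution of \eqref{eq:fp}.

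\textbf{ii. The limiting tree.}
Represent the $k$-lift by a graph with $k$ parameter vertices and $kn$ row vertices. Slot $(i,j)$ is an edge from $i$ to $c_{ij}$, with label $j$ and weight $A_{ij}$. As $k\to\infty$ with $n$ fixed, the uniformly rooted graph converges locally to a unimodular tree $\mathbb T$. In $\mathbb T$, each row vertex carries an independent generic row and has one edge of each label. Each parameter vertex has a Poisson$(n)$ number of children through each label.

Suppose that each parameter vertex $o$ is given a vector $u^o\in\RR^p$. For an edge $e=(i,o)$ with label $j(e)$, write $u_e=u^o_{j(e)}$. Call the assignment an \emph{equilibrium} if the resulting marked tree is unimodular and, at every vertex,
\begin{equation}\label{eq:kkt}
\nabla f(u^o)+\sum_{e=(i,o)}A_ev_i\,e_{j(e)}=0,\qquad v_i=\lambda_i\psi\Big(\epsilon_i+\lambda_i\sum_{e\ni i}A_eu_e\Big).
\end{equation}
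With $\Lambda_o=\sum_{e=(i,o)}|\lambda_iA_e|$, these equations imply
\begin{equation}\label{eq:local}
\tau_0\|u^o\|\le\|\nabla f(0)\|+L\Lambda_o .
\end{equation}
The minimizer of $\cL_k$ satisfies \eqref{eq:kkt} on the finite graph. By \eqref{eq:local}, the marked graphs are tight. Since $\psi$ is continuous, every subsequential limit is an equilibrium.

\textbf{iii. A solution of \eqref{eq:fp} gives an equilibrium.}
We use the recursive tree construction of \citet{ab}. At a given depth, place an independent function with law $\mu_{j(e)}$ on each edge $e$ leading down to a parameter vertex. Compute messages towards the root by \eqref{eq:G} and \eqref{eq:F}. By \eqref{eq:fp}, the resulting laws are consistent as the depth grows. Kolmogorov's theorem therefore defines all messages directed towards the root, and the same recursions then define those directed away from it. Each edge now has a message $G_e$ from its row and a message $F_e$ from its parameter vertex.

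Let $u^o$ minimize $f(u)+\sum_{e\ni o}G_e(u_{j(e)})$. At a root that is a parameter vertex, this vector has the law of $\tilde u$. Partial minimization shows that $u_e$ is the unique minimizer of $F_e+G_e$. For the same reason, $(u_e)_{e\ni i}$ minimizes $\rho(\epsilon_i+\lambda_i\sum_eA_es_e)+\sum_eF_e(s_e)$. Freezing the other coordinates in \eqref{eq:G} gives a differentiable function that touches the convex function $G_e$ from above at $u_e$. Hence $G_e'(u_e)=A_ev_i$, and \eqref{eq:kkt} follows.

Seen from an edge, the tree and the messages directed towards that edge consist of two independent halves. One is a row with its $p-1$ other subtrees. The other is a parameter vertex with Poisson numbers of other rows. This description holds from either endpoint, because a Poisson process seen from one of its points is that point plus an independent copy. The assignment is a function of these two halves, so it is unimodular.

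\textbf{iv. The equilibrium is unique.}
Attach independent uniform tags to the vertices, so that the tree has no symmetries. Sample two equilibria independently given the tagged tree. Reversing an edge preserves the conditional law of each, so the pair is unimodular. Write $\Delta$ for their difference. Along each edge $e=(i,o)$, send the signed flow $A_e\,\Delta u_e\,\Delta v_i$ from $i$ to $o$. By \eqref{eq:kkt} and convexity, the net outflow is nonnegative at each row. At each parameter vertex it is at least $\tau_0\|\Delta u^o\|^2$. It remains to show that the expected net outflow at the root is zero.

Call a parameter vertex heavy if $\Lambda_o>M$, and call its edges heavy as well. Along a path, alternate parameter vertices are heavy independently, each with probability at most some $\pi(M)$, where $\pi(M)\to0$. The expected number of paths from the root through $2d$ successive heavy parameter vertices is at most $(np^2)^{2d}\pi(M)^{d-1}$. For large $M$, the heavy edges therefore form finite clusters.

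By \eqref{eq:local}, the flows on the other edges are uniformly bounded. Their net outflow at the root is integrable, and it has mean zero by unimodularity. Let $D$ be the net outflow along heavy edges. The total outflow is nonnegative, so $\E D^-<\infty$. Let each vertex spread its value of $D^+$ evenly over its heavy cluster, and do the same for $D^-$. Since $D$ sums to zero on each cluster, unimodularity gives $\E D^+=\E D^-$. The expected total outflow is thus zero, and $\Delta u^o=0$ almost surely.

Every subsequential limit in part ii therefore coincides in law with the equilibrium of part iii. This proves the proposition.
\end{proof}

\subsection{Last steps of the proof}\label{sec:last}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:tree}. For part (ii), since $\|\Gamma^{-1}\|$ is bounded, it suffices to treat $1$-Lipschitz functions $\phi$ of $u/\sqrt n$. All bounds below are uniform in $\phi$ and in $\|w\|\le C_w$.

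The function $\phi_\varepsilon(z)=\sup_{z'}\{\phi(z')-\|z-z'\|^2/(2\varepsilon)\}$ is $1$-Lipschitz and lies within $\varepsilon/2$ of $\phi$. Moreover, $\phi_\varepsilon+\|\cdot\|^2/(2\varepsilon)$ is convex. We may therefore replace $\phi$ by $\phi_\varepsilon$ for fixed $\varepsilon$, and assume that $\phi(0)=0$. For all small $\eta>0$, the penalty $f+\eta n\phi(\cdot/\sqrt n)$ is then admissible with constants $\tau_0/2$ and $C_f+1$.

Put $\Phi(u)=k^{-1}\sum_c\phi(u^c/\sqrt n)$, which is $N^{-1/2}$-Lipschitz. Strong convexity of $\cL_k$ gives
\begin{equation}\label{eq:obs}
0\le\Phi(\hat u)-\frac{\min(\cL_k+\eta N\Phi)-\min\cL_k}{\eta N}\le\frac\eta{2\tau_0}.
\end{equation}
Apply Proposition~\ref{prop:lift} to both penalties, and let $n\to\infty$ and then $\eta\to0$. It follows that the values of $\E\phi(\hat u^1/\sqrt n)$ for $k=2^l$ and for $k=1$ differ by $o(1)$, uniformly in $l$. As $l\to\infty$, the first converges to $\E\phi(\tilde u/\sqrt n)$. This follows from Proposition~\ref{prop:tree} and the bound $\E\|\hat u^1\|^2\le Cn$ of Lemma~\ref{lem:trunc}. So the means agree asymptotically.

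It remains to prove concentration for $k=1$. Inequality \eqref{eq:obs} also holds for $\cR_1$ and its minimizer $\hat u_\cR$. For any $\varepsilon'>0$, Lemma~\ref{lem:reg} therefore provides a regularization with
\[
\E|\Phi(\hat u)-\Phi(\hat u_\cR)|\le\eta/\tau_0+2\varepsilon'/\eta .
\]
By Lemma~\ref{lem:conc}, the variance of $\Phi(\hat u_\cR)$ is $O(1/n)$. Letting $n\to\infty$, $\varepsilon'\to0$ and $\eta\to0$ in that order gives $\E|\Phi(\hat u)-\E\Phi(\hat u)|\to0$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:two} and Corollary~\ref{cor:one}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first show that $h_n(w)=\E\phi_n(\tilde\beta(w))$ is $1$-Lipschitz. In the variables $\beta^c=\beta_0-\Gamma^{-\T}u^c/\sqrt n$, the minimizer of the $k$-lift is a proximal map evaluated at $(w,\dots,w)$. Proximal maps are nonexpansive, so
\[
\sum_c\|\hat\beta^c(w)-\hat\beta^c(w')\|^2\le k\|w-w'\|^2 .
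\]
By exchangeability, $\E\|\hat\beta^1(w)-\hat\beta^1(w')\|\le\|w-w'\|$. Letting $k\to\infty$ as in Section~\ref{sec:last} proves the claim.

Lemma~\ref{lem:trunc}, applied to the source study, gives $\|\hat w\|=O_P(1)$. Conditionally on $\hat w$, Theorem~\ref{thm:main} for the target study gives $\phi_n(\hat\beta(\hat w))-h_n(\hat w)\to0$ in probability. Theorem~\ref{thm:main} for the source study, with test function $h_n$, gives $h_n(\hat w)-\E h_n(\tilde w)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Consider the scrambled lift, in which each slot chooses uniformly among all $kp$ columns. In its limiting tree, the labels at a row are independent and uniform. The proof of Proposition~\ref{prop:tree} applies with the equation $F_J^+\sim\mu$, the function placed on an edge of label $j$ being drawn from the law of $F_j^+$.

The moment bound following Lemma~\ref{lem:norm} and the proof of Lemma~\ref{lem:trunc} also apply. The only change is that a row and a column may now be joined through any of $p$ slots, each with $1/p$ times the former weight. By the argument of Section~\ref{sec:last}, it suffices to show that the ordinary and scrambled lifts have expected minima within $o(N)$ of each other, uniformly in $k$ and admissible $f$.

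In both lifts, truncate at $M$ by Lemma~\ref{lem:trunc}. Then erase the entries with $|A_{ij}|\le h$. With a matrix $B$ of bounded entries the minimizer has norm at most $C(\sqrt N+[B])$. By symmetry of the entries and Lemma~\ref{lem:norm}, erasing therefore changes the expected minimum by at most
\[
C_MN\big(n\,\E A_{11}^2\one\{|A_{11}|\le h\}\big)^{1/2}.
\]

Each slot is now nonempty with probability $O(1/n)$. View a row as a point process of pairs consisting of a weight and a column. Replacing each slot by a Poisson process of the same intensity costs $O(n^{-2})$ in total variation. The total intensities are the same in the two lifts. We can thus couple them, independently over rows, so that row $i$ differs only on an event $E_i$ of probability $O(1/n)$.

In either lift, $\E\|a_i\|^4\le C$ and $\E(a_i^\T u)^2\le C\|u\|^2/N$. By Cauchy--Schwarz, Lemma~\ref{lem:norm} applies to the rows $a_i\one_{E_i}$ with $\vartheta=O(n^{-1/2})$. The two expected minima therefore differ by $O(Nn^{-1/4})$. Finally, let $n\to\infty$, $h\to0$ and $M\to\infty$ in that order.
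\end{proof}

\end{document}
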